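\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\prox}{prox}

\title{\bf Logarithmic Friction: Optimal Acceleration without Restarts\\ and without the Strong Convexity Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated gradient methods act like critically damped oscillators, and critical damping depends on the strong convexity constant $\mu$, which is rarely known. We show that the oscillator can find the right damping by itself. It suffices to make the damping proportional to the logarithm of the factor by which the speed has dropped, divided by the elapsed time. This law gives two momentum methods that never restart and use neither $\mu$ nor the optimal value. The first needs no problem constant at all. It attains the $O(1/k^2)$ rate on convex composite problems and the accelerated linear rate under quadratic growth. The second needs only the smoothness constant $L$. On every $\mu$-strongly convex function with $L/\mu\ge4$, it converges like $(1-\sqrt{\mu/L})^{2k}$ up to a polynomial factor in $k\sqrt{\mu/L}$. No deterministic first-order method has a better linear rate, even if it is given $\mu$.
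\end{abstract}

\section{Introduction}

Much of the computation in statistics and learning goes into problems of the form
\begin{align}\label{problem}
F^*=\min_{x\in\RR^d}F(x),\qquad F=f+\varphi,
\end{align}
where $f$ is convex and $L$-smooth, and $\varphi$ is a convex regularizer or constraint. Suppose that $F$ is $\mu$-strongly convex, and let $\kappa=L/\mu$. To reduce the optimality gap by a factor $\delta$, gradient descent takes $O(\kappa\log(1/\delta))$ iterations, and Nesterov's accelerated gradient method (NAG) takes $O(\sqrt\kappa\log(1/\delta))$ \cite{Nes04,Nes13}. For $\varphi=0$ the best linear rate is known exactly. The triple momentum method converges like $(1-1/\sqrt\kappa)^{2k}$ \cite{VFL18,TD23}, and Drori and Taylor \cite{DT22} proved a matching lower bound.

Following the differential equation approach of \cite{SBC16}, Yang, Arora, Braverman and Zhao \cite{YABZ} gave a mechanical account of acceleration. NAG is a massive particle near critical damping, and quadratic growth plays the part of Hooke's law with spring constant $\mu$. Their account also shows where the difficulty lies: the critical damping coefficient is a function of $\mu$. A guess for $L$ can be checked at every step, but there is no such local test for $\mu$. Nor can a schedule fixed in advance, without knowledge of $\mu$, give the accelerated linear rate \cite{AS16}.

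The established remedy is to restart, that is, to stop the particle from time to time and discard its momentum \cite{NN85,Nes13,OC15,FQ19,RA20,RG22}. The best such schemes attain the order $\sqrt\kappa\log(1/\delta)$ without knowing $\mu$ \cite{AKL23,ACDLR24,LOZ23}. Their guarantees exceed the optimal iteration count by a constant factor.

Much less is known about methods that adjust the damping during a single run. Barr\'e, Taylor and d'Aspremont \cite{BTA20} use the optimal value and prove a bound of order $\kappa^{3/4}\log(1/\delta)$. Cavalcanti, Lessard and Wilson \cite{CLW25} estimate $\mu$ from secants. They prove the rate of gradient descent globally, and acceleration locally under further assumptions. Closed-loop damping in continuous time is studied in \cite{ABC23,MCO23}. To our knowledge, it has remained open whether any rule accelerates globally without $\mu$, without $F^*$ and without restarts.

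\medskip
\noindent{\bf Our Contribution (I):} We answer this question with an explicit friction law. For a constant step size, the resulting method (LNAG) is the usual proximal NAG with momentum coefficient
\begin{align}\label{headline}
\beta_k=\left(\frac{k\,\norm{x_k-x_{k-1}}}{e^3\max_{1\le j\le k}j\,\norm{x_j-x_{j-1}}}\right)^{4/k}.
\end{align}
Backtracking removes the need for $L$ as well. Theorem~\ref{thm:lnag} shows that LNAG converges at rate $O(1/k^2)$ on convex problems, and takes $O(\sqrt\kappa\log(1/\delta))$ iterations under quadratic growth. The minimizer need not be unique.

\medskip
\noindent{\bf Our Contribution (II):} We show that not knowing $\mu$ costs nothing in the linear rate. A logarithmically damped triple momentum method (LTM) takes at most
\[
\frac{\log(1/\delta)+O(\log\log(1/\delta))}{-2\log(1-1/\sqrt\kappa)}
\]
gradients (Theorem~\ref{thm:ltm} and Corollary~\ref{cor:opt}). The ratio of this count to that of the best method that knows $\mu$ tends to $1$ as $\delta\to0$, uniformly in $\kappa\ge4$. The leading term is half of that in the classical guarantee for NAG tuned with the true $\mu$. Table~\ref{tab} gives a comparison.

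\begin{table}[h]
\centering\small
\caption{Global guarantees for reducing the gap by a factor $\delta$, as $\delta\to0$. Here $\lambda=-\log(1-1/\sqrt\kappa)$.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
Method & Unknown $\mu$ & Restart-free & Iterations\\
\hline
NAG \cite{Nes04} & no & yes & $(1+o(1))\log(1/\delta)/\lambda$\\
Triple momentum \cite{VFL18} (optimal) & no & yes & $(1+o(1))\log(1/\delta)/(2\lambda)$\\
Adaptive restart \cite{AKL23,ACDLR24,LOZ23} & yes & no & $O(\sqrt\kappa\log(1/\delta))$\\
Polyak-type momentum \cite{BTA20} & needs $F^*$ & yes & $O(\kappa^{3/4}\log(1/\delta))$\\
Secant estimates \cite{CLW25} & yes & yes & $O(\kappa\log(1/\delta))$\\
\hline
LNAG (Theorem~\ref{thm:lnag}) & yes & yes & $O(\sqrt\kappa\log(1/\delta))$\\
LTM (Theorem~\ref{thm:ltm}) & yes & yes & $(1+o(1))\log(1/\delta)/(2\lambda)$\\
\hline
\end{tabular}
\end{table}

Several ingredients have precedents. Observed decay rates have long been used to tune Chebyshev and over-relaxation methods for linear systems \cite{HY81}. Self-adjusting exponential weights appear in adaptive control \cite{IO90}, and normalization by a running maximum appears in \cite{IHC23}. The analysis of LTM perturbs the known Lyapunov function of the triple momentum method \cite{VFL18,TD23}. What is new is the friction law, together with the two arguments showing that it preserves acceleration.

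\medskip
We now fix the setting. Let $\mathcal X^*$ be the set of minimizers, let $\Pi$ be the projection onto it, and let $r(x)=x-\Pi(x)$. The map $r$ is nonexpansive. For a starting point $x_0\in\operatorname{dom}\varphi$, put
\[
\Delta=F(x_0)-F^*,\qquad R=\sup\{\norm{r(x)}:F(x)\le F(x_0)\}.
\]

\begin{assumption}[convex and $L$-smooth]\label{as:basic}
The function $f$ is convex with $L$-Lipschitz gradient on $\RR^d$, and $\varphi$ is proper, closed and convex. The set $\mathcal X^*$ is nonempty, and $R<\infty$.
\end{assumption}

\begin{assumption}[$(\mu,\varepsilon)$-Hooke condition]\label{as:hooke}
Whenever $F(x)\le F(x_0)$, we have $\frac\mu2\norm{r(x)}^2\le\max\{F(x)-F^*,\varepsilon\}$.
\end{assumption}

Assumption~\ref{as:basic} holds throughout. Assumption~\ref{as:hooke} is void for $\mu=0$. For $\varepsilon=0$ it is quadratic growth, which follows from $\mu$-strong convexity and gives $\mu R^2\le2\Delta$. The letter $C$ denotes positive absolute constants that may change from line to line. We assume $x_0\notin\mathcal X^*$.

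\section{From ODE to Self-Tuned Algorithms}

We first explain the friction law in continuous time. We then define the two algorithms and isolate two conditions from which their rates will follow.

\subsection{A Physical System: Logarithmically Damped Oscillator}

A particle of unit mass in the potential $f$ obeys
\begin{align}\label{ode}
\ddot X+c\dot X+\nabla f(X)=0 .
\end{align}
Put $\omega=\sqrt{\mu/2}$. Over all $\mu$-strongly convex potentials, the best constant damping is $c=3\omega$. The speed then decays like $e^{-\omega t}$ and the energy like $e^{-2\omega t}$ \cite{ADR22,PT26}.

Consider instead the law $c=\frac3t\log(Bt^4/\norm{\dot X})$, where $B>0$ is a reference scale and the force $c\dot X$ is zero at rest. This law does not involve $\omega$. Yet for every $\omega$,
\begin{align}\label{covariance}
c-3\omega=\frac3t\log\frac{S(t)}{\norm{\dot X}},\qquad\text{where}\quad S(t)=Bt^4e^{-\omega t}.
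\end{align}
Recall that $0\le x\log(1/x)\le1/e$ on $(0,1]$. So as long as $\norm{\dot X}\le S$, the friction force differs from the optimally tuned one by at most $3S/(et)$. The growth of $t^4$ absorbs an error of this size.

\begin{proposition}\label{prop:ode}
Let $\varphi=0$, let $f$ be $\mu$-strongly convex with $0<\mu\le2$, and let $B\ge17\sqrt\Delta$. Every solution of \eqref{ode} under this law with $X(1)=x_0$ and $\dot X(1)=0$ satisfies
\[
f(X(t))-F^*\le\tfrac16B^2t^8e^{-\sqrt{2\mu}\,t}\qquad(t\ge1).
\]
\end{proposition}

\begin{proof}
Take the minimizer and $F^*$ to be $0$. Put
\[
Z=\dot X+2\omega X,\qquad N^2=2\big(f(X)-\omega^2\norm X^2\big)+\norm Z^2,\qquad W=\max\{N,\omega\norm X\}.
\]
Then $\norm Z\le N$ and $\norm{\dot X}\le3W$. Differentiation gives
\[
\tfrac12\tfrac{d}{dt}N^2+\omega N^2=2\omega\big[f(X)-\inner{\nabla f(X)}{X}+\omega^2\norm X^2\big]-(c-3\omega)\inner{\dot X}{Z},
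\]
and the bracket is nonpositive by strong convexity. Also $\frac d{dt}\norm X\le N-2\omega\norm X$ when $X\neq0$. Hence, when $W>0$, whichever of $N$ and $\omega\norm X$ equals $W$ has derivative at most $-\omega W+\norm{(c-3\omega)\dot X}$.

Initially $3W\le6\sqrt\Delta<S$. At a first time with $3W=S$, \eqref{covariance} would bound this derivative by $-\omega S/3+3S/(et)$. That is less than $\dot S/3=-\omega S/3+4S/(3t)$, a contradiction. So $3W<S$ at all times, and $f(X)\le\frac32W^2\le S^2/6$.
\end{proof}

Proposition~\ref{prop:ode} still needs the scale $B$ and a unit of time. The algorithms below read their scale from the trajectory, and we analyze them directly in discrete time.

\subsection{A Common Form for the Two Algorithms}

Each algorithm has a position $x_k$ and a velocity $w_k$, with $w_0=0$. Its first step is a plain (proximal) gradient step, so $w_1\ne0$. For $k\ge1$ define
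\begin{align}\label{record}
D_k=\max_{1\le j\le k}j\norm{w_j},\qquad u_k=\log\frac{D_k}{k\norm{w_k}}\in[0,\infty].
\end{align}
The momentum coefficient depends only on $k$ and $u_k$. It is taken to be $0$ when $w_k=0$.

\medskip
\noindent{\bf Logarithmically damped NAG (LNAG).} Choose any $L_0>0$. For $k\ge0$, set
\begin{equation}\label{lnag}
\begin{aligned}
\beta_k&=e^{-4(3+u_k)/k},&\qquad y_k&=x_k+\beta_kw_k/\sqrt{L_{k+1}},\\
x_{k+1}&=\prox_{\varphi/L_{k+1}}\big(y_k-\nabla f(y_k)/L_{k+1}\big),&\qquad w_{k+1}&=\sqrt{L_{k+1}}\,(x_{k+1}-x_k).
\end{aligned}
\end{equation}
Here $L_{k+1}$ is the first of $L_k,2L_k,4L_k,\dots$ for which
\[
f(x_{k+1})\le f(y_k)+\inner{\nabla f(y_k)}{x_{k+1}-y_k}+\tfrac{L_{k+1}}2\norm{x_{k+1}-y_k}^2 .
\]
All $L_k$ are at most $\bar L=\max\{L_0,2L\}$, and at most $\log_2(\bar L/L_0)$ trials are rejected in the whole run. If $L_0\ge L$, no test is needed and $\beta_k$ is given by \eqref{headline}.

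\medskip
\noindent{\bf Logarithmically damped triple momentum (LTM).} Let $\varphi=0$. For $k\ge1$, let $\sigma_k$ be the larger root of $\sigma-10\log\sigma=u_k$. Thus
\begin{align}\label{sigma}
\norm{w_k}=\frac{D_k}{k}\,\sigma_k^{10}e^{-\sigma_k}.
\end{align}
The larger root for $u_k=0$ lies between $35$ and $36$, so $\sigma_k>35$ always. For $k\ge0$, set
\begin{equation}\label{ltm}
\begin{aligned}
\rho_k&=e^{-\sigma_k/k},&\qquad y_k&=x_k+\frac{\rho_k}{2-\rho_k}\,w_k,\\
x_{k+1}&=y_k-\nabla f(y_k)/L,&\qquad w_{k+1}&=2(x_{k+1}-x_k)-\rho_kw_k .
\end{aligned}
\end{equation}
With $\rho_k$ frozen at $1-\sqrt{\mu/L}$, this is the triple momentum recursion. LTM uses one gradient per iteration and no function values.

\subsection{Sufficient Conditions for Convergence}

The first condition gives the sublinear rate and bounds $D_k$.

\begin{lemma}\label{lem:sub}
Let $Q>0$, and let $(\cE_k)_{k\ge1}$ be nonnegative and nonincreasing. Suppose that $\cE_1\le3Q^2$, that $\norm{w_1}\le2Q$, that $\norm{w_{k+1}}^2\le10\cE_k$ for $k\ge1$, and that
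\begin{align}\label{dyadic}
\cE_{2i}\le\tfrac27(\cE_i-\cE_{2i})+55\,QD_{2i}/i^2\qquad\text{for all }i\ge128 .
\end{align}
Then $D_k\le CQ$ and $\cE_k\le CQ^2/k^2$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Fix $n$, and let $M$ be the maximum of $Q^2$ and the numbers $4^l\cE_{2^l}$ for $0\le l\le n$. By monotonicity, $k^2\cE_k\le4M$ for $k\le2^n$. Hence $k^2\norm{w_k}^2\le40(k-1)^2\cE_{k-1}\le160M$ for $2\le k\le2^n$, and so $D_{2^n}\le13\sqrt M$.

Rearranging \eqref{dyadic} gives $\cE_{2i}\le\frac29\cE_i+43QD_{2i}/i^2$. Therefore $4^l\cE_{2^l}\le\frac89M+CQ\sqrt M$ for $8\le l\le n$. For $l\le7$ we have $4^l\cE_{2^l}\le CQ^2$. It follows that $M\le CQ^2$, whatever the value of $n$.
\end{proof}

The second condition is the discrete form of \eqref{covariance}. It says that a contraction enjoyed by the correctly tuned method passes to the self-tuned one.

\begin{lemma}\label{lem:track}
Let $\rho=e^{-\lambda}\in(0,1)$, let $\rho_k=e^{-\sigma_k/k}$, and put $S_k=\frac{D_k}k(\lambda k)^{10}e^{-\lambda k}$. Suppose that numbers $W_k$ satisfy
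\begin{align}\label{robust}
W_{k+1}\le\rho\big(W_k+3|\rho_k-\rho|\,\norm{w_k}\big)\qquad\text{and}\qquad\rho\norm{w_k}\le3W_k\qquad(k\ge1).
\end{align}
If $3W_j\le\rho S_j$ for some $j\ge20/\lambda$, then $3W_k\le\rho S_k$ and $\rho_k\le\rho$ for all $k\ge j$.
\end{lemma}

\begin{proof}
Suppose that $k\ge j$ and $3W_k\le\rho S_k$. Then $\norm{w_k}\le S_k$. The function $\sigma^{10}e^{-\sigma}$ decreases for $\sigma\ge10$, so \eqref{sigma} gives $t:=\sigma_k-\lambda k\ge0$. This means that $\rho_k\le\rho$. If $w_k\ne0$, then $\lambda k\ge20$ gives
\[
\norm{w_k}=S_k\Big(1+\frac t{\lambda k}\Big)^{10}e^{-t}\le S_ke^{-t/2},\qquad|\rho_k-\rho|=\rho(1-e^{-t/k})\le\frac{\rho t}k .
\]
Since $te^{-t/2}\le 2/e<1$, we obtain $|\rho_k-\rho|\norm{w_k}\le\rho S_k/k$. This also holds if $w_k=0$. As $D_{k+1}\ge D_k$,
\[
3W_{k+1}\le\rho^2S_k(1+9/k)\le\rho^2S_k(1+1/k)^9\le\rho S_{k+1}.\qedhere
\]
\end{proof}

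\section{Convergence Rate in Discrete Time}

For each algorithm we prove two mechanical inequalities. An energy inequality says that friction dissipates energy at a rate proportional to the kinetic energy. A virial inequality says that, on average, a fixed share of the energy is kinetic. We write $r_k=r(x_k)$.

\subsection{Convergence Analysis of LNAG}

\begin{theorem}\label{thm:lnag}
There is an absolute constant $C$ with the following property. For every $\mu\in[0,\bar L]$ and $\varepsilon\ge0$ for which the $(\mu,\varepsilon)$-Hooke condition holds, LNAG satisfies
\[
F(x_k)-F^*\le\max\Big\{\varepsilon,\ \frac{C\bar LR^2}{k^2}\exp\Big(-\frac kC\sqrt{\frac\mu{\bar L}}\Big)\Big\}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

The algorithm involves neither $\mu$ nor $\varepsilon$, so a single run has all of the following guarantees.
\begin{itemize}
\item Taking $\mu=\varepsilon=0$ gives $F(x_k)-F^*\le C\bar LR^2/k^2$.
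\item Under quadratic growth with $0<\mu\le\bar L$, the gap is at most $\delta\Delta$ after $C\sqrt{\bar L/\mu}\,\log(2/\delta)$ iterations, for every $\delta\in(0,1)$.
\item Suppose that $F(x)-F^*\ge\tau\norm{r(x)}^p$ on the initial sublevel set, with $p>2$. The Hooke condition then holds with $\mu=2\tau^{2/p}\varepsilon^{1-2/p}$. So as $\varepsilon\to0$, the gap is at most $\varepsilon$ after $O(\varepsilon^{-(p-2)/(2p)}\log(1/\varepsilon))$ iterations. Up to the logarithm, this matches restart schemes that know $p$ and $\tau$ \cite{NN85,RA20}.
\end{itemize}

In this subsection the energy is $\cE_k=F(x_k)-F^*+\frac12\norm{w_k}^2$.

\begin{lemma}\label{lem:lnag}
For all $k\ge0$,
\begin{align}\label{energy1}
\cE_{k+1}\le\cE_k-\tfrac12(1-\beta_k^2)\norm{w_k}^2 .
\end{align}
Moreover, let $1\le i<j$, $n=j-i$, $\bar w\ge\max_{i\le k\le j}\norm{w_k}$ and $\Phi=\sum_{k=i}^{j-1}(1-\beta_k)\norm{w_k}$. Then
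\begin{align}\label{virial1}
n\cE_j\le\frac32\sum_{k=i}^{j-1}\norm{w_k}^2+A(2\bar w+\Phi),\qquad A=\min\Big\{\sqrt{\bar L}\max_{i\le k\le j}\norm{r_k},\ \sqrt{\bar L}\norm{r_j}+n\bar w\Big\}.
\end{align}
\end{lemma}

\begin{proof}
Write $\ell_k=\sqrt{L_k}$. By \cite[Lemma 2.3]{BT09}, an accepted step satisfies
\begin{align}\label{bt}
F(x_{k+1})-F(z)\le\tfrac{L_{k+1}}2\big(\norm{y_k-z}^2-\norm{x_{k+1}-z}^2\big)
\end{align}
for all $z\in\operatorname{dom}\varphi$. Expanding both squares around $x_k$ gives
\[
F(x_{k+1})-F(z)+\tfrac12\norm{w_{k+1}}^2\le\tfrac12\beta_k^2\norm{w_k}^2+\ell_{k+1}\inner{\beta_kw_k-w_{k+1}}{x_k-z}.
\]
The choice $z=x_k$ proves \eqref{energy1}. The choice $z=\Pi(x_k)$ gives
\[
\cE_{k+1}\le\tfrac12\norm{w_k}^2+\inner{\ell_kw_k-\ell_{k+1}w_{k+1}}{r_k}+\big[\ell_{k+1}-\ell_k+\ell_{k+1}(1-\beta_k)\big]\norm{w_k}\norm{r_k}.
\]
Sum over $i\le k<j$, and sum the inner products by parts. Since $\ell_k\norm{r_k-r_{k-1}}\le\norm{w_k}$ and $\cE_k$ is nonincreasing, we get
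\[
n\cE_j\le\frac32\sum_{k=i}^{j-1}\norm{w_k}^2+\bar w\Big[\ell_i\norm{r_i}+\sum_{k=i}^{j-1}(\ell_{k+1}-\ell_k)\norm{r_k}\Big]+(\bar w+\Phi)\max_{i\le k<j}\ell_{k+1}\norm{r_k}.
\]
The bracket and the maximum are each at most $\ell_j\max_k\norm{r_k}$. They are also each at most $\ell_j\norm{r_j}+n\bar w$. To see this, substitute $\norm{r_k}\le\norm{r_j}+\bar w\sum_{l=k+1}^j1/\ell_l$. In the bracket, the coefficient of $\bar w/\ell_l$ telescopes to $\ell_l$. In the maximum, $\ell_{k+1}\le\ell_l$.
\end{proof}

Since $(3+u)e^{-u}\le3$ for $u\ge0$, the friction force always satisfies
\begin{align}\label{force1}
(1-\beta_k)\norm{w_k}\le\frac{4(3+u_k)}k\norm{w_k}\le\frac{12D_k}{k^2}.
\end{align}

\subsubsection{Sublinear Convergence for General Convex Functions}

We apply Lemma~\ref{lem:sub} with $Q=\sqrt{\bar L}R$. By \eqref{energy1}, $F(x_k)\le F(x_0)$, so $\norm{r_k}\le R$. Also $\norm{w_{k+1}}^2\le2\cE_k$. Taking $k=0$ and $z=\Pi(x_0)$ in \eqref{bt} gives $F(x_1)-F^*\le Q^2/2$ and $\norm{x_1-z}\le\norm{x_0-z}$. Thus $\norm{w_1}\le2Q$ and $\cE_1\le3Q^2$.

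The inequality $1-e^{-x}\ge x/(1+x)$ gives $\frac12(1-\beta_k^2)\ge12/(k+24)$. For $i\ge128$, \eqref{energy1} therefore yields
\[
\frac32\sum_{k=i}^{2i-1}\norm{w_k}^2\le\frac{2i+24}8(\cE_i-\cE_{2i})\le\frac{2i}7(\cE_i-\cE_{2i}).
\]
Use \eqref{virial1} with $j=2i$ and $\bar w=D_{2i}/i$. Here $A\le Q$, and $\Phi\le12\bar w$ by \eqref{force1}. This proves \eqref{dyadic}, and hence
\begin{align}\label{sub1}
D_k\le C\sqrt{\bar L}R,\qquad\cE_k\le C\bar LR^2/k^2 .
\end{align}

\subsubsection{Linear Convergence Under the Hooke Condition}

Let $\mu>0$, and put
\[
T=\sqrt{\bar L/\mu},\qquad n=\lceil100T\rceil,\qquad k_0=200n,\qquad a=\frac1{400n},\qquad s_k=\sqrt{2\cE_k}.
\]
We need only consider the initial range of indices on which $\cE_k>\varepsilon$. On this range, $s_k$ is positive and nonincreasing, $\norm{w_k}\le s_k$, and the Hooke condition gives
\begin{align}\label{hooke-used}
\sqrt{\bar L}\norm{r_k}\le Ts_k\le ns_k/100 .
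\end{align}
We claim that every multiple $k\ge k_0$ of $n$ in this range satisfies
\begin{align}\label{claim}
U_k:=\log\frac{D_k}{ks_k}\ge ak-2 .
\end{align}

\emph{Base case.} Apply \eqref{virial1} with $i=199n$, $j=k_0$ and $\bar w=D_j/i$. By \eqref{force1}, $\Phi\le\frac{12}{199}\bar w\le0.07\bar w$. The second expression in $A$, together with \eqref{hooke-used}, gives
\[
s_j^2\le3\bar w^2+4.14\,\bar w\,(s_j/100+\bar w).
\]
So $s_j\le3\bar w$, and $U_j\ge-\log(600/199)>-3/2=ak_0-2$.

\emph{Inductive step.} Suppose that \eqref{claim} holds at $i\ge k_0$ but fails at $j=i+n$. Put $\eta=n(a+1/i)$, so that $0<\eta\le0.0075$. Note that $\log(j/i)\le n/i\le0.005$. We draw three consequences.

First, little energy is lost. Since $D_j\ge D_i$, we have $\log(s_i/s_j)\le U_j-U_i+\log(j/i)<\eta$. Thus
\begin{align}\label{little}
s_j^2>(1-2\eta)s_i^2 .
\end{align}

Second, the damping is not too small. For $i\le k<j$, we have $u_k\ge U_i-\log(j/i)\ge ai-2.005$. Hence
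\begin{align}\label{notsmall}
\frac{4(3+u_k)}k\ge\frac{4(ai+0.995)}{1.005\,i}\ge\frac{3.96\,\eta}n,\qquad\text{and so}\qquad1-\beta_k^2\ge\frac{7\eta}n .
\end{align}

Third, the friction force is not too large. For $i\le k<j$ with $w_k\ne0$,
\[
u_k\le U_j+\log\frac ji+\log\frac{s_j}{\norm{w_k}}\le aj-1.995+\log\frac{s_i}{\norm{w_k}} .
\]
Using $\norm{w_k}\le s_i$ and $x\log(1/x)\le1/e$, we get
\[
(3+u_k)\norm{w_k}\le(aj+1.005+1/e)s_i\le2(ai+1)s_i .
\]
Therefore $\Phi\le8\eta s_i\le s_i$.

Now apply \eqref{virial1} with $\bar w=s_i$, noting that $A\le ns_i/100$. Together with \eqref{little}, this gives
\[
\sum_{k=i}^{j-1}\norm{w_k}^2\ge\frac n3\big(s_j^2-0.06\,s_i^2\big)\ge0.3\,ns_i^2 .
\]
By \eqref{energy1} and \eqref{notsmall}, it follows that $s_i^2-s_j^2\ge2.1\,\eta s_i^2$. This contradicts \eqref{little} and proves \eqref{claim}.

To finish, let $\cE_k>\varepsilon$. If $k\ge k_0$, apply \eqref{claim} at the index $n\lfloor k/n\rfloor\ge k/2$ and use the bound on $D_k$ in \eqref{sub1}. This gives $\cE_k\le C\bar LR^2k^{-2}e^{-ak}$. If $k<k_0$, the same bound follows from \eqref{sub1}, because $ak<1/2$. Since $T\ge1$, we have $a\ge1/(40400\,T)$. This completes the proof of Theorem~\ref{thm:lnag}.\qed

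\subsection{Convergence Analysis of LTM}

\begin{theorem}\label{thm:ltm}
There is an absolute constant $C$ with the following property. Let $\varphi=0$, and let $f$ be $\mu$-strongly convex with $q=\mu/L\in[0,1/4]$. Then LTM satisfies
\[
f(x_k)-F^*\le\frac{CLR^2}{k^2}\,(1+k\sqrt q)^{20}\,(1-\sqrt q)^{2k}\qquad\text{for all }k\ge1 .
\]
Moreover, $\rho_k\le1-\sqrt q$ for all $k$.
\end{theorem}

Replacing $f$ by $(f-F^*)/L$ does not change the iterates, so we take $L=1$ and $F^*=0$ in the proof. Put
\[
g_k=\nabla f(y_k),\qquad h_{k+1}=f(y_k)-\tfrac12\norm{g_k}^2,\qquad\nu=\frac q{1-q}.
\]
Smoothness gives $f(x_k)\le h_k$ for $k\ge1$.

We use the interpolation inequality of \cite[Theorem 4]{THG17} in the following form. For any points $y,y'$ with gradients $g,g'$, and with $x=y-g$ and $x'=y'-g'$,
\begin{align}\label{interp}
f(y')-\tfrac12\norm{g'}^2\ \ge\ f(y)-\tfrac12\norm g^2+\inner g{x'-x}+\tfrac\nu2\norm{x'-x}^2 .
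\end{align}
Taking $y$ to be a minimizer shows that $h_k\ge\frac\nu2\norm{r_k}^2\ge0$.

Write $p_k=\rho_kw_k$ and $b_k=\rho_k/(2-\rho_k)$, so that $\rho_k^2\le b_k\le1$. The recursion \eqref{ltm} gives
\begin{align}\label{trap}
2(x_{k+1}-x_k)=p_k+w_{k+1},\qquad2g_k=b_kp_k-w_{k+1}.
\end{align}
In this subsection the energy is $\cE_k=h_k+\frac14\norm{p_k}^2$, for $k\ge1$.

\begin{lemma}\label{lem:ltm}
For all $k\ge1$,
\begin{align}\label{energy2}
\cE_{k+1}\le\cE_k-\tfrac1{10}(1-\rho_{k+1}^2)\norm{w_{k+1}}^2 .
\end{align}
For all $i\ge1$, with $\bar w=D_{2i}/i$,
\begin{align}\label{virial2}
i\,\cE_{2i}\le\frac34\sum_{k=i+1}^{2i}\norm{w_k}^2+55\,\bar w\max_{i<k\le2i}\norm{r_k}.
\end{align}
\end{lemma}

\begin{proof}
By \eqref{interp}, $h_{k+1}-h_k\le\inner{g_k}{x_{k+1}-x_k}$. Substituting \eqref{trap} gives
\begin{align}\label{cross}
4(\cE_{k+1}-\cE_k)\le-(1-\rho_{k+1}^2)\norm{w_{k+1}}^2-(1-b_k)\inner{p_k}{p_k+w_{k+1}} .
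\end{align}
The last term is nonpositive unless $0<\norm{p_k}=t\norm{w_{k+1}}$ with $t<1$. In that case it is at most $(1-\rho_k^2)\,t(1-t)\norm{w_{k+1}}^2$, and \eqref{record} gives $u_k\le u_{k+1}+\log(2/t)$. As a function of $u$, the root $\sigma>35$ has derivative $\sigma/(\sigma-10)\le1.4$. Hence
\[
\frac{\sigma_k}k\le K\,\frac{\sigma_{k+1}}{k+1},\qquad\text{where}\quad K=2\big(1+0.04\log(2/t)\big).
\]
Concavity of $1-e^{-2x}$ now gives $1-\rho_k^2\le K(1-\rho_{k+1}^2)$. Moreover $Kt(1-t)\le\frac12+0.08\cdot\frac2e<0.6$. So \eqref{cross} implies \eqref{energy2}.

Next, \eqref{interp} with $y'=\Pi(x_{k+1})$ gives
\[
2h_{k+1}\le2\inner{g_k}{r_{k+1}}=\inner{w_k-w_{k+1}}{r_{k+1}}-(1-b_k\rho_k)\inner{w_k}{r_{k+1}} .
\]
We have $1-b_k\rho_k\le1-\rho_k^3\le3\sigma_k/k$. The quantity $\sigma_k^{11}e^{-\sigma_k}$ is largest at $u_k=0$, where it is below $36$. Thus \eqref{sigma} gives
\[
(1-b_k\rho_k)\norm{w_k}\le108D_k/k^2\le108\,\bar w/i\qquad(i\le k<2i).
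\]
Sum over $i\le k<2i$, and sum by parts using $\norm{r_{k+1}-r_k}\le\frac12(\norm{w_k}+\norm{w_{k+1}})$. We obtain
\[
2\sum_{k=i+1}^{2i}h_k\le\sum_{k=i+1}^{2i}\norm{w_k}^2+(2+108)\,\bar w\max_{i<k\le2i}\norm{r_k}.
\]
Since $\cE_{2i}\le\cE_k\le h_k+\frac14\norm{w_k}^2$ for these $k$, \eqref{virial2} follows.
\end{proof}

\subsubsection{Sublinear Convergence for General Convex Functions}

We apply Lemma~\ref{lem:sub} with $Q=R$. We have $w_1=-2g_0$ and $\rho_1^2<1/2$. So $\norm{w_1}\le2R$ and $\cE_1\le f(x_0)\le R^2/2$. By \eqref{energy2}, $f(x_k)\le f(x_0)$, and thus $\norm{r_k}\le R$. Combining \eqref{energy2} with $\cE_{k+1}\ge\frac14\rho_{k+1}^2\norm{w_{k+1}}^2$ gives $\norm{w_{k+1}}^2\le10\cE_k$.

Since $\sigma_k>35$, we have $1-\rho_k^2\ge70/(k+70)$. For $i\ge128$, \eqref{energy2} therefore yields
\[
\frac34\sum_{k=i+1}^{2i}\norm{w_k}^2\le\frac34\cdot\frac{2i+70}7(\cE_i-\cE_{2i})\le\frac{2i}7(\cE_i-\cE_{2i}).
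\]
With \eqref{virial2}, this proves \eqref{dyadic}. Hence
\begin{align}\label{sub2}
D_k\le CR,\qquad f(x_k)\le\cE_k\le CR^2/k^2 .
\end{align}
This is Theorem~\ref{thm:ltm} for $q=0$.

\subsubsection{Optimal Linear Convergence Under Strong Convexity}

Let $0<q\le1/4$, and place the minimizer at the origin. Put $\theta=\sqrt q$ and $\rho=1-\theta=e^{-\lambda}$. Then $\rho\ge1/2$ and $0.72\lambda\le\theta\le\lambda$. For $k\ge1$ define
\[
H_k=h_k-\tfrac\nu2\norm{x_k}^2\ge0,\qquad Z_k=\rho w_k+2\theta x_k,
\]
\[
N_k=\big(4(1-q)H_k+\norm{Z_k}^2\big)^{1/2},\qquad W_k=\max\{N_k,\theta\norm{x_k}\}.
\]
We have $4(1-q)h_k\le N_k^2+2q\norm{x_k}^2$ and $\theta\norm{x_k}\le\sqrt{2h_k}$. Together with the definitions, these give
\begin{align}\label{compare}
\rho\norm{w_k}\le3W_k,\qquad h_k\le W_k^2,\qquad W_k\le5\sqrt{h_k}+\norm{w_k}.
\end{align}
We verify the two remaining hypotheses of Lemma~\ref{lem:track}.

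\emph{Contraction.} Fix $k\ge1$, and put $\xi=g_k-\nu x_{k+1}$. Use \eqref{interp} with $y=y_k$, once for $y'=y_{k-1}$ and once for $y'=0$. This gives $H_{k+1}-H_k\le\inner\xi{x_{k+1}-x_k}$ and $H_{k+1}\le\inner\xi{x_{k+1}}$. Combining them with weights $\rho^2$ and $1-\rho^2$, we get
\begin{align}\label{H}
H_{k+1}-\rho^2H_k\le\inner\xi{x_{k+1}-\rho^2x_k}.
\end{align}
Introduce the vectors
\[
Z'=(1+\theta)y_k-\rho x_k,\qquad Z''=2(x_{k+1}-\rho^2x_k)-\rho Z' .
\]
Since $y_k=x_{k+1}+g_k$, they satisfy
\[
Z''+\rho Z'=2(x_{k+1}-\rho^2x_k),\qquad Z''-\rho Z'=2x_{k+1}-2(1-q)y_k=-2(1-q)\xi .
\]
Take the inner product of these two identities and use \eqref{H}. The result is
\begin{align}\label{ideal}
4(1-q)H_{k+1}+\norm{Z''}^2\le\rho^2\big(4(1-q)H_k+\norm{Z'}^2\big).
\end{align}

By \eqref{ltm} and $1+\theta=2-\rho$,
\[
Z'-Z_k=\frac{2(\rho_k-\rho)}{2-\rho_k}\,w_k,\qquad Z_{k+1}-Z''=\rho\,\frac{\rho_k(\rho_k-\rho)}{2-\rho_k}\,w_k .
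\]
With $\zeta=|\rho_k-\rho|\norm{w_k}$, these vectors have norms at most $2\zeta$ and $\rho\zeta$. The triangle inequality and \eqref{ideal} give
\[
N_{k+1}\le\rho(N_k+3\zeta),\qquad\norm{Z'}\le N_k+2\zeta,\qquad\norm{Z''}\le\rho(N_k+2\zeta).
\]
Since $x_{k+1}=\rho^2x_k+\frac12(Z''+\rho Z')$ and $\rho+\theta=1$, we also have
\[
\theta\norm{x_{k+1}}\le\rho\big(\rho\,\theta\norm{x_k}+\theta(N_k+2\zeta)\big)\le\rho(W_k+2\zeta).
\]
Thus $W_{k+1}\le\rho(W_k+3\zeta)$, and \eqref{robust} holds.

\emph{Starting index.} Let $i=\lceil10/\lambda\rceil$, $j=2i$ and $\bar w=D_j/i$. Then $20\le\lambda j\le22$ and $i\theta\ge7.2$. For $i<k\le j$, \eqref{trap} gives
\[
\norm{x_k}\le\norm{x_j}+i\bar w\le\sqrt{2\cE_j}/\theta+i\bar w\le i\big(0.2\sqrt{\cE_j}+\bar w\big).
\]
So \eqref{virial2} yields $\cE_j\le56\bar w^2+11\bar w\sqrt{\cE_j}$, whence $\sqrt{\cE_j}\le15\bar w$. By \eqref{compare}, $W_j\le76\bar w=152D_j/j$. On the other hand,
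\[
S_j\ge22^{10}e^{-22}D_j/j\ge7000\,D_j/j .
\]
As $\rho\ge1/2$, we conclude that $3W_j\le\rho S_j$.

For $k\ge j$, Lemma~\ref{lem:track}, \eqref{compare} and \eqref{sub2} now give $\rho_k\le\rho$ and
\[
f(x_k)\le W_k^2\le S_k^2\le CR^2k^{-2}(\lambda k)^{20}\rho^{2k}.
\]
Since $\lambda\le1.4\sqrt q$, this is the asserted bound. For $k<j$ we have $\lambda k\le22<\sigma_k$. So $\rho_k\le\rho$, and the bound follows from \eqref{sub2}. This completes the proof of Theorem~\ref{thm:ltm}.\qed

\subsubsection{Comparison with the Best Method That Knows $\mu$}

Let $N^*(\kappa,\delta)$ be the least number of queries with which a deterministic first-order method, given $\mu$ and $L$, guarantees a gap of at most $\delta\Delta$. The guarantee must hold for every $L$-smooth, $\mu$-strongly convex function, in every dimension and from every starting point. Let $N^{\rm LTM}(\kappa,\delta)$ be the corresponding number for LTM.

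\begin{corollary}\label{cor:opt}
Let $\kappa\ge4$, $0<\delta\le1/16$ and $\lambda=-\log(1-1/\sqrt\kappa)$. Then
\[
\frac{\log(1/\delta)}{2\lambda}-\lceil2\sqrt\kappa\,\rceil\ \le\ N^*(\kappa,\delta)\ \le\ N^{\rm LTM}(\kappa,\delta)\ \le\ \frac{\log(1/\delta)}{2\lambda}+C\sqrt\kappa\,\log\log(1/\delta).
\]
In particular, $N^{\rm LTM}/N^*\to1$ as $\delta\to0$, uniformly in $\kappa\ge4$.
\end{corollary}

\begin{proof}
Put $s=\lambda k$. Since $\mu R^2\le2\Delta$, Theorem~\ref{thm:ltm} bounds the gap by $C\Delta s^{18}e^{-2s}$ for $s\ge1$. This gives the upper bound.

For the lower bound we use the following result of \cite{DT22}. For every deterministic method making $N$ first-order queries, in sufficiently high dimension, there is an $L$-smooth, $\mu$-strongly convex function with minimizer $x^*\ne x_0$ on which the output $\hat x$ satisfies
\[
\norm{\hat x-x^*}\ge(1-1/\sqrt\kappa)^N\norm{x_0-x^*}.
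\]
Run $n=\lceil2\sqrt\kappa\,\rceil$ steps of NAG for convex functions. This leaves a gap of at most $2L\norm{x_0-x^*}^2/n^2\le\frac\mu2\norm{x_0-x^*}^2$ \cite{BT09}. Continue with a method that attains $N^*$. By strong convexity, the output satisfies $\norm{\hat x-x^*}^2\le\delta\norm{x_0-x^*}^2$. Hence $e^{-2\lambda(N^*+n)}\le\delta$.

The last statement holds because $0.72\sqrt\kappa\le1/\lambda\le\sqrt\kappa$.
\end{proof}

\section{Discussions}

\noindent{\bf Why a Logarithm.} Changing the spring constant changes the exponent at which a well-damped particle slows down. The logarithm converts this change into the matching shift of the damping coefficient. This is why \eqref{covariance} holds for all $\omega$ at once. The coefficient can be far from its tuned value, but only when the particle is slow, and then the error in the force is small.

\medskip
\noindent{\bf Damping and the Virial Theorem.} For a lightly damped particle in a convex potential, \eqref{virial1} says that on average at least about a third of the energy is kinetic. Damping $c$ therefore reduces the speed at a rate of at least about $c/3$. Heuristically, setting $c$ to more than three times the observed rate sustains itself until the system nears critical damping. LNAG uses the factor $4$, and this margin covers all potentials with quadratic growth. LTM multiplies its velocity by $\rho_k^2/(2-\rho_k)\approx\rho_k^3$ in each step. It thus uses the borderline factor $3$, and its analysis relies on strong convexity.

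\medskip
\noindent{\bf What Is Not Settled.} The sublinear bounds involve the radius $R$ of the initial sublevel set, which can exceed the initial distance to $\mathcal X^*$. The constants are large and have not been optimized, and we make no claim about performance in practice. The exact rate is proved only for smooth, strongly convex problems with known $L$. We do not know whether the term $\sqrt\kappa\log\log(1/\delta)$ in Corollary~\ref{cor:opt} is necessary for methods that are not given $\mu$.

\end{document}
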